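# Fourth-root resampling of slowly evolving quantum Gibbs states without a sign problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orsucci, Briegel and Dunjko showed that each Markov chain in a slowly evolving sequence on $N$ states can be sampled coherently with $\tilde O(N^{1/4})$ reflections about its stationary state. We ask whether this survives for non-commuting Hamiltonians, where the coherent sample is the purified Gibbs state and the best general bound scales as $\sqrt N$. We show that it does for every stoquastic Hamiltonian. With one stored copy, each new copy costs $\tilde O(N^{1/4})$ reflections and Hamiltonian queries, up to factors polynomial in $\beta\|H\|$. Two resources that are dispensable for classical chains now become essential. Without Hamiltonian queries the optimal cost is $\tilde\Theta(N^{3/8})$. If, in addition, only a short classical record is stored, it is $\tilde\Theta(N^{1/2})$.

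## 1 Introduction

Quantum Markov processes satisfying detailed balance extend Markov chain Monte Carlo to quantum many-body systems [2, 3]. Their stationary state is the Gibbs state $\rho\propto e^{-\beta H}$. The counterpart of a coherent sample is the canonical purification of $\rho$, also called the thermofield double. This state is the natural input for amplitude estimation of thermal averages and for further annealing.

In dimension $N$, general-purpose algorithms prepare it at a worst-case cost scaling as $\sqrt N$ [4, 5]. Polynomial run-times are known in special regimes, such as high temperature [6]. Given a warm start and a sampler with spectral gap $\delta$, the cost is $\tilde O(\sqrt{\delta^{-1}})$ [7, 8]. One copy can therefore be carried cheaply along a slowly evolving sequence. If a copy must be handed out at every step, however, the warm start is lost each time.

For classical chains, Orsucci, Briegel and Dunjko [1] reduced the cost of this task to $\tilde O(\sqrt{\delta^{-1}}N^{1/4})$ per step, using the non-negativity of the amplitudes. The natural quantum class to consider next is that of *stoquastic* Hamiltonians, which includes the transverse-field Ising model on any graph. Their thermofield doubles also have non-negative amplitudes. But there are $N^2$ amplitudes, so the algorithm of [1] costs $(N^2)^{1/4}=\sqrt N$ and gains nothing.

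In this work we recover the fourth root with a different algorithm, and we determine which resources it needs. The table gives the worst-case number of oracle calls per new copy, for stoquastic $H$ with $\beta\|H\|=\mathrm{polylog}\,N$.

| Oracles | One stored copy | $\mathrm{polylog}\,N$ stored bits |
|---|---|---|
| Reflection and Hamiltonian | $\tilde\Theta(N^{1/4})$ | $\tilde O(N^{1/3})$ and $\tilde\Omega(N^{1/4})$ |
| Reflection only | $\tilde\Theta(N^{3/8})$ | $\tilde\Theta(N^{1/2})$ |

For diagonal $H$, the algorithms of [1] achieve $\tilde O(N^{1/4})$ in all four cells. Without stoquasticity, $\Omega(\sqrt N)$ calls are needed even in the top left cell.

The closest other results concern pure states. Aaronson and Christiano [9] proved lower bounds for cloning with reflection oracles, and Hao, Li, Liu and Zhan [10] recently obtained tight bounds for Haar-random states. Apers [11] accelerated coherent sampling on graphs with large seed sets, and suggested stoquastic ground states as a further target. Nehoran and Zhandry [12] separated cloning from classical transmission using a purpose-built cloning oracle. Our bottom row is a polynomial separation of this kind for thermal states.

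## 2 Problem and methods

Let $N=2^n$ be large. Let $H$ be stoquastic, that is, real symmetric with non-positive off-diagonal entries. We write

$$A:=\sqrt\rho=\frac{e^{-\beta H/2}}{\sqrt Z},\qquad Z:=\operatorname{tr}e^{-\beta H},\qquad |A\rangle:=\sum_{x,y}A_{xy}|x\rangle|y\rangle .$$

The matrix $A$ is positive definite and entrywise non-negative. It satisfies $\operatorname{tr}A^2=1$, so $\|A\|\le1$.

A sequence is *slowly evolving* if $|\langle A_t|A_{t+1}\rangle|^2\ge\eta$ for a constant $\eta>0$. The task is to output $|A_t\rangle$ at every step $t$. Its core is *duplication*, the map $|A\rangle\mapsto|A\rangle|A\rangle$.

### 2.1 Oracles

The *reflection oracle* is the controlled version of $I-2|A\rangle\langle A|$. For a broad class of detailed-balanced Lindbladians, Leng, Jiang and Lin [8] approximate the projector onto $|A\rangle$ with $\tilde O(\sqrt{\delta^{-1}})$ uses of a factorization of the sampler. This takes the place of the Szegedy walk. We treat reflections as exact, since their errors add up linearly and their cost is logarithmic in the precision.

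The *Hamiltonian oracle* is a block-encoding of $\beta H/B$, where $B\ge\max\{1,\beta\|H\|\}$ is known. A block-encoding of a contraction $L$ is a unitary that acts as $L$ when its input and output ancillas are all zero.

The notation $\tilde O$ hides factors polylogarithmic in $N$, $B$ and the inverse of the error $\varepsilon$.

### 2.2 Amplitude amplification from both ends

We use fixed-point amplitude amplification (FPAA) [13]. For parameters $\gamma$ and $\varepsilon$, it is a fixed product of $O(\gamma^{-1}\log(2/\varepsilon))$ partial reflections about a state $\psi$ and a projector $\Pi$. If $\|\Pi\psi\|\ge\gamma$, it maps $\psi$ to within $\varepsilon$ of $\Pi\psi/\|\Pi\psi\|$, up to a phase. Each partial reflection costs two controlled reflections.

Suppose we want to convert a state $\Psi$ into a state $\Psi'$, and can map them to subnormalized vectors $p$ and $p'$ in a common space. Direct amplification costs $1/|\langle p,p'\rangle|$. It is cheaper to normalize each vector first and then amplify the remaining overlap. This costs

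$$\kappa(p,p'):=\frac{\|p\|+\|p'\|}{|\langle p,p'\rangle|}.$$

**Proposition 1.** *Suppose we have controlled reflections about $\Psi$ and $\Psi'$, and block-encodings of contractions $L$ and $L'$ into a common space. For every $Q\ge2$ there is a procedure, making $Q\,\mathrm{polylog}(Q/\varepsilon)$ calls to these, with the following behaviour on input $\Psi$. Except with probability $\varepsilon$, it either reports success and outputs $\Psi'$, or reports failure and returns $\Psi$. If $\kappa(L\Psi,L'\Psi')\le Q$, it succeeds with probability at least $1-\varepsilon$.*

The proof is in App. A. It nests two amplifications, in the spirit of variable-time amplification [14], and recovers the input with the alternating measurements of Marriott and Watrous [15]. Since failure returns the input, we can try several strategies without knowing which one will work.

## 3 Duplication from sources and sinks

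### 3.1 Sources and sinks

The idea is to let the two ends meet in a single register of dimension $N$.

For a known real isometry $V:\mathbb C^N\to\mathbb C^N\otimes\mathbb C^N$, call $z=V^\dagger|A\rangle$ a *sink*. The contraction $I\otimes V^\dagger$ maps $|A\rangle|A\rangle$ to $|A\rangle\otimes z$. Let $u$ be the uniform superposition. The isometries $|x\rangle\mapsto|x\rangle|x\rangle$ and $|x\rangle\mapsto|x\rangle\otimes u$ give the sinks

$$v:=\sum_xA_{xx}|x\rangle,\qquad w:=Au .$$

More generally, $Ae$ is a sink for every known real unit vector $e$.

Call $y$ a *source* if a contraction mapping $|A\rangle$ to $|A\rangle\otimes y$ can be block-encoded with at most one reflection. Every known unit vector is a source. So is $Az$, for every sink $z=V^\dagger|A\rangle$, because

$$\big(|A\rangle\langle A|V\otimes I\big)|A\rangle=|A\rangle\otimes\sum_{x,y}z_xA_{xy}|y\rangle=|A\rangle\otimes Az .$$

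Here a whole thermofield double is regrown from one half, as in quantum state restoration [16], and the other half is left over.

By Proposition 1, a source $y$ and a sink $z$ yield duplication at cost $\tilde O(\kappa(y,z))$. If $y$ is a known vector, the input copy is never touched, and we obtain a preparation of $|A\rangle$ from scratch.

This already recovers the classical bound. For $A=\operatorname{diag}\sqrt\pi$ and $f=\sum_x\sqrt{\pi(x)}$, we have $\kappa(u,v)=2\sqrt N/f$ and $\kappa(Av,v)\le2/\sum_x\pi(x)^{3/2}\le2f$. These are the two costs balanced in [1].

In the non-commuting case we use both kinds of positivity at once. The matrix $A^m$ is symmetric and entrywise non-negative, and positive definiteness gives $A_{xx}+A_{yy}\ge2A_{xy}$. Hence, for integers $m\ge1$,

$$\langle u,A^mv\rangle=\frac1{\sqrt N}\sum_{x,y}(A^m)_{xy}\frac{A_{xx}+A_{yy}}2\ \ge\ \frac{\operatorname{tr}A^{m+1}}{\sqrt N}. \tag{1}$$

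In particular $\langle u,Av\rangle\ge N^{-1/2}$, for every stoquastic $H$ and every temperature.

### 3.2 Duplicating with the Hamiltonian

The Hamiltonian oracle lets us apply the Fermi–Dirac filters $g_k:=(I+2^ke^{\beta H/2})^{-1}$ to sources and sinks. A suitable filter replaces $\kappa$ by

$$\kappa_A(y,z):=\frac{\|Ay\|+\|Az\|}{\langle y,Az\rangle}.$$

**Proposition 2.** *There are contractions $\tilde g_k\approx g_k/4$, each block-encoded with $\tilde O(B)$ Hamiltonian queries, with the following property. If $y,z$ are real vectors of norm at most $1$ and $\langle y,Az\rangle\ge1/N$, then*

$$\kappa(\tilde g_ky,\tilde g_{k+1}z)\le O(\log N)\,\kappa_A(y,z)$$

*for some integer $k$ with $|k|\le B+2n+3$.*

The proof is in App. B. Three source–sink pairs now cover all cases.

* If $\|Au\|\ge N^{-1/4}$, use $(u,w)$. Then $\langle u,Aw\rangle=\|Au\|^2$, so $\kappa_A(u,w)\le2/\|Au\|\le2N^{1/4}$.
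* If $\|Av\|\ge N^{-1/4}$, use $(Av,v)$. In the same way, $\kappa_A(Av,v)\le2/\|Av\|\le2N^{1/4}$.
* Otherwise use $(u,v)$. By Eq. (1), $\kappa_A(u,v)\le\sqrt N(\|Au\|+\|Av\|)\le2N^{1/4}$.

In each case $\langle y,Az\rangle\ge N^{-1/2}$, so Proposition 2 applies.

> **Algorithm 1: Duplicate**
>
> **Output:** two copies of $|A\rangle$, or a failure flag.
>
> **Input:** one copy of $|A\rangle$, and both oracles.
>
> 1. For each $(y,z)\in\{(u,w),(Av,v),(u,v)\}$ and each $|k|\le B+2n+3$, run Proposition 1 with source $\tilde g_ky$, sink $\tilde g_{k+1}z$ and $Q=\Theta(N^{1/4}\log N)$.
> 2. Stop at the first success. If there is none, report failure.

Dividing the error budget among the trials gives our first result.

**Theorem 1.** *For every stoquastic $H$, Algorithm 1 duplicates $|A\rangle$ with probability at least $1-\varepsilon$. It uses $\tilde O(BN^{1/4})$ reflections and $\tilde O(B^2N^{1/4})$ Hamiltonian queries.*

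The algorithm needs no knowledge of $Z$ or of the spectrum. Besides the workspace of the oracles, it uses a constant number of $n$-qubit registers and polylogarithmically many gates per call.

### 3.3 Duplicating with reflections only

Without filters, let $Q=N^{3/8}$. We claim that one of the five pairs

$$(u,v),\quad(u,w),\quad(Aw,w),\quad(Av,v),\quad(Av,w)$$

has $\kappa\le2Q$. Write $\tau=\operatorname{tr}A$ and $\sigma=\operatorname{tr}A^3$. If the first four pairs all have $\kappa>2Q$, then, respectively,

$$\tau<N^{1/8},\qquad\langle u,Au\rangle<\frac1Q,\qquad\langle u,A^3u\rangle<\frac{\|w\|}Q,\qquad\langle v,Av\rangle<\frac{\|v\|}Q. \tag{2}$$

Cauchy–Schwarz gives $\tau\sigma\ge(\operatorname{tr}A^2)^2=1$, so $\sigma>N^{-1/8}$. It also gives $\|w\|^4\le\langle u,Au\rangle\langle u,A^3u\rangle<\|w\|/Q^2$. Therefore

$$\|w\|<N^{-1/4}<\sigma N^{-1/8}.$$

Entrywise positivity and Cauchy–Schwarz give $\langle v,Av\rangle\ge\sum_xv_x^3\ge\|v\|^4/\tau$. With Eq. (2), this yields $\|v\|^3<\tau/Q<N^{-1/4}$. Since $\|A\|\le\sigma^{1/3}$ and $\sigma^{5/3}>N^{-5/24}$,

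$$\|Av\|^2\le\|A\|\langle v,Av\rangle<\sigma^{1/3}N^{-1/12-3/8}<\sigma^2N^{-1/4}.$$

Finally, Eq. (1) gives $\langle Av,w\rangle\ge\sigma/\sqrt N$. The fifth pair thus has

$$\kappa(Av,w)<\frac{2\sigma N^{-1/8}}{\sigma N^{-1/2}}=2Q .$$

Trying the five pairs in turn proves the following.

**Theorem 2.** *For every stoquastic $H$ and every $\beta$, the state $|A\rangle$ can be duplicated with probability at least $1-\varepsilon$ using $\tilde O(N^{3/8})$ reflections and no other oracle.*

### 3.4 Preparing from classical samples

Now suppose we have both oracles, but hold only classical samples $x$, each drawn with probability $\rho_{xx}$. We may still use any pair whose source is known. These satisfy

$$\kappa(u,v)\le\frac{2\sqrt N}\tau,\qquad\kappa_A(e,Ae)\le\frac2{\|Ae\|}\quad\text{for }e=u\text{ or }e=|x\rangle .$$

The cost is $O(N^{1/3})$ unless $\tau<N^{1/6}$ and $\|w\|<N^{-1/3}$, so assume both.

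Let $D$ be the diagonal matrix with entries $D_x=\sum_y\rho_{xy}$, so that $\operatorname{tr}D=N\|w\|^2$. The matrix $D-\rho$ is a weighted graph Laplacian, hence $\rho\preceq D$. Operator monotonicity gives $D^{-1/2}\preceq\rho^{-1/2}$, and so $\operatorname{tr}\rho D^{-1/2}\le\tau$. By Hölder's inequality,

$$\mathbb E\big[\rho_{xx}^{-1/3}\big]=\sum_x\big(\rho_{xx}D_x^{-1/2}\big)^{2/3}D_x^{1/3}\le\tau^{2/3}\big(N\|w\|^2\big)^{1/3}<N^{2/9}.$$

By Markov's inequality, each sample has $\|A|x\rangle\|=\sqrt{\rho_{xx}}\ge N^{-1/3}/\sqrt8$ with probability at least $1/2$. Propositions 1 and 2 then give:

**Theorem 3.** *From $O(\log\varepsilon^{-1})$ independent classical samples, $|A\rangle$ can be prepared with probability at least $1-\varepsilon$ using $\tilde O(BN^{1/3})$ reflections and $\tilde O(B^2N^{1/3})$ Hamiltonian queries.*

## 4 Application to slowly evolving sequences

Suppose we hold $|A_{t-1}\rangle$. The sequence may, for example, start at $\beta=0$, where this is a product of Bell pairs. FPAA maps it to $|A_t\rangle$ with $\tilde O(1)$ reflections. We then duplicate it, output one copy and keep the other.

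Allow error $\varepsilon/(2t^2)$ at step $t$, at a cost polylogarithmic in $t$. The joint output is then within $\varepsilon$ of $\bigotimes_t|A_t\rangle$ at all times. Only the oracles of steps $t-1$ and $t$ are used. The stored copy is uncorrelated with the outputs, so later Hamiltonians may depend on measurements of earlier outputs, as they do in the training of a Boltzmann machine.

Take a local stoquastic Hamiltonian on $n$ qubits and an efficiently implementable sampler covered by [8]. With $\delta$ the smaller of the two gaps, the run-time per step is

$$\sqrt{\delta^{-1}}\;2^{n/4}\;\mathrm{poly}\big(n,\beta,\log\tfrac t{\delta\varepsilon}\big).$$

Up to the polynomial factors, this improves on the general $2^{n/2}$ bound whenever $\delta\gg2^{-n/2}$.

Theorem 3 gives a variant that stores only classical data, with $2^{n/3}$ in place of $2^{n/4}$. One prepares logarithmically many copies of $|A_{t-1}\rangle$ and moves them to step $t$. One copy is output, and the others are measured to provide the next samples.

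## 5 Optimality analysis

The exponent in Theorem 1 is optimal, and stoquasticity cannot be dropped. To see this, take $H=-|\psi\rangle\langle\psi|$ with $\psi$ real and $\beta=3\ln N$. Then $|A\rangle$ is within $2/N$ of $|\psi\rangle|\psi\rangle$. Both oracles can be simulated, to error $O(1/N)$, by $O(1)$ controlled reflections about $\psi$.

We apply the inner-product adversary theorem ([9]; Theorem 1 in [1]). It assumes a symmetric relation on states such that, for every $\psi$ and every unit vector $\chi\perp\psi$, a random related state $\phi$ satisfies $\mathbb E|\langle\chi|\phi\rangle|^2\le\gamma$. Lowering the overlap of all related inputs by a constant then takes $\Omega(\gamma^{-1/2})$ reflections. Relate states of overlap $1/2$, so that duplication with small error lowers the overlap from about $1/4$ to about $1/16$.

* For uniform superpositions over $\sqrt N$ basis states, $H$ is stoquastic and $\gamma=O(N^{-1/2})$ by Proposition 1 of [1]. This gives $\Omega(N^{1/4})$.
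* For arbitrary real $\psi$, symmetry gives $\gamma\le1/(N-1)$. This gives $\Omega(\sqrt N)$.

The exponent $3/8$ needs a new family of instances. With reflections alone, diagonal $\rho$ costs $\tilde O(N^{1/4})$ by [1]. So does a pure $\rho=|\psi\rangle\langle\psi|$ with non-negative $\psi$, because holding one half of $|\psi\rangle|\psi\rangle$ turns the oracle into a reflection about $\psi$. The hard instances lie between these extremes. They are mixtures of about $N^{1/4}$ hidden wells, each spread coherently over $\sqrt N$ configurations.

**Theorem 4.** *Let $n$ be even and $1\le c\le N^{1/9}$. There is a family of stoquastic Hamiltonians with $\beta\|H\|=O(\log N)$ on which an algorithm holding $c$ copies of $|A\rangle$, with the reflection oracle only, needs*

$$\Omega\Big(\frac{N^{3/8}}{c^{3/2}\sqrt{\log N}}\Big)$$

*reflections for either of the following tasks:*

*(a) producing a state that passes the projection onto $|A\rangle^{\otimes(c+1)}$ with probability at least $1/2$;*

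*(b) producing $16c$ classical strings whose joint law is within total variation distance $1/4$ of independent samples from the diagonal of $\rho$.*

The proof is in App. C. Like [10], it tracks a nearly conserved quantity in the compressed-oracle picture of Zhandry [17]. The obvious quantity, the number of recorded input values, fails here. With only $\tilde O(N^{1/4})$ reflections one can turn $w/\|w\|$, which records one value, into $|A\rangle$, which records two. What is nearly conserved is $\sum_i\lceil n_i/2\rceil$, where $n_i$ counts the values recorded about well $i$.

The remaining lower bounds in the table follow from the advice argument of Aaronson and Kuperberg [18], applied to a single well in App. D.

**Theorem 5.** *Let $n$ be even. Suppose an algorithm receives $M\ge1$ bits, depending arbitrarily on the instance, and makes $q$ oracle calls. Suppose its output passes the projection onto $|A\rangle$ with probability at least $1/2$, for all stoquastic $H$ with $\beta\|H\|\le3\ln N$. Then $q+1=\Omega(\sqrt N/M)$ with the reflection oracle only, and $q+1=\Omega(N^{1/4}/\sqrt M)$ with both oracles.*

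## 6 Discussion

The fourth-root speed-up for slowly evolving sequences extends from classical chains to all stoquastic Gibbs states. Theorem 1 uses the absence of a sign problem only through the number $\langle u,Av\rangle$. For any real $H$ with $\langle u,Av\rangle\ge s\ge1/N$, the same three cases give cost $s^{-1/2}$ in place of $N^{1/4}$.

The gain concerns the purified output. If only the mixed state is wanted, one can also run the sampler for its mixing time. As in [1], our lower bounds are oracle bounds for algorithms that store few copies. They do not cover other uses of the Lindbladian, and we do not claim that the dependence on $c$ or $B$ is optimal.

One cell of the table remains open. With Hamiltonian queries and classical memory, we have only placed the exponent between $1/4$ and $1/3$.

## A Conversion with recovery of the input

*Proof of Proposition 1.* Put $p=L\Psi$ and $p'=L'\Psi'$. Include the zeroed input ancillas in $\Psi$ and $\Psi'$, and pad with idle qubits. The block-encodings $U,U'$ then act on one space, with $\Pi U\Psi=p$ and $\Pi U'\Psi'=p'$ for a known projector $\Pi$.

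For each power of two $j$ with $1\le j\le2Q$, let $F_j$ be $U$ followed by FPAA from $U\Psi$ towards $\Pi$, with parameters $1/j$ and $1/(8Q)$. Define $F_j'$ likewise from $U'\Psi'$. The unitary $W_j=F_j'^\dagger F_j$ costs $O(j\log Q)$ calls, and so does a reflection about $W_j\Psi$.

For each $j$ in turn, perform the following round.

1. Apply $W_j$. Then apply FPAA from $W_j\Psi$ towards $\Psi'$, with parameters $j/(4Q)$ and $\varepsilon'$.
2. Measure the projectors onto $\Psi'$ and $W_j\Psi$ alternately, starting with $\Psi'$, until one accepts. Abort after $O(\log(1/\varepsilon'))$ measurements.
3. If $\Psi'$ was accepted, report success. Otherwise undo $W_j$ and continue.

Report failure if no round succeeds. Each round costs $O(Q\log Q\log(1/\varepsilon'))$ calls.

Let $\alpha_j=|\langle\Psi',W_j\Psi\rangle|$. If $\alpha_j\ge j/(4Q)$, the first measurement accepts except with probability $\varepsilon'$. Otherwise $\alpha_j<1/2$. The state always stays in the plane spanned by $\Psi'$ and $W_j\Psi$, and after a rejection it is orthogonal to the vector just tested. The next measurement therefore accepts with probability $1-\alpha_j^2\ge3/4$. In both cases the round aborts with probability at most $\varepsilon'$.

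Now suppose $\kappa(p,p')\le Q$. Let

$$\theta=\frac{|\langle p,p'\rangle|}{\|p\|\|p'\|},\qquad\mu=\max\Big\{\frac1{\|p\|},\frac1{\|p'\|}\Big\}.$$

Since $\kappa=(1/\|p\|+1/\|p'\|)/\theta$, we have $1\le\mu\le Q\theta\le Q$. Take the power of two with $\mu\le j<2\mu$. Both inner amplifications then meet their guarantee, so

$$\alpha_j\ge\theta-\frac1{4Q}\ge\frac j{2Q}-\frac1{4Q}\ge\frac j{4Q}.$$

This round, if reached, succeeds except with probability $\varepsilon'$. Taking $\varepsilon'=\varepsilon/O(\log Q)$ completes the proof. ∎

## B Analysis of the energy filters

*Proof of Proposition 2.* With $a_k=2^k/\sqrt Z$ we have $g_k=A(A+a_k)^{-1}$. A direct computation gives

$$a_{k+1}g_{k+1}-a_kg_k=a_kg_kg_{k+1}.$$

Let $k_0$ be the largest integer with $a_{k_0}\le1/(4N)$, and $k_1$ the smallest with $a_{k_1}\ge4N$. Then $\ell:=k_1-k_0=O(\log N)$. Since $Ne^{-B}\le Z\le Ne^B$, both $|k_0|$ and $|k_1|$ are at most $B+2n+3$.

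The operators $a_{k_0}g_{k_0}$ and $A-a_{k_1}g_{k_1}=A^2(A+a_{k_1})^{-1}$ each have norm at most $1/(4N)$. Telescoping therefore gives

$$\sum_{k_0\le k<k_1}a_k\langle g_ky,g_{k+1}z\rangle\ge\langle y,Az\rangle-\frac1{2N}\ge\frac{\langle y,Az\rangle}2 .$$

Fix a $k$ whose term is at least $\langle y,Az\rangle/(2\ell)$. Since $a_k\|g_ky\|\le\|Ay\|$ and $a_k\|g_{k+1}z\|\le\|Az\|$, we get

$$\kappa(g_ky,g_{k+1}z)\le2\ell\,\kappa_A(y,z).$$

Also $a_k<4N$, so the inner product $\langle g_ky,g_{k+1}z\rangle$ is at least $1/(8\ell N^2)$. The norms of the two vectors are at least as large. Any operators with $\|4\tilde g_k-g_k\|\le N^{-3}$ therefore change $\kappa$ by at most a constant factor.

It remains to construct them. The function $x\mapsto(1+2^ke^{Bx/2})^{-1}$ is analytic and bounded by $1$ on the strip $|\mathrm{Im}\,x|\le\pi/B$, because $\mathrm{Re}\,e^{Bx/2}\ge0$ there. The strip contains the Bernstein ellipse of parameter $1+1/B$. The degree-$d$ Chebyshev truncation thus has error at most $2B(1+1/B)^{-d}$ on $[-1,1]$ [19, Theorem 8.2], and $d=O(B\log(BN))$ suffices.

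One quarter of this polynomial is bounded by $1/2$ on $[-1,1]$. A real polynomial with this bound can be applied to a block-encoded Hermitian matrix with $O(d)$ queries [20, Theorem 56]. Applying it to $\beta H/B$ defines $\tilde g_k$. ∎

## C Lower bound with reflections only

**Instances.** Let $K=\sqrt N$, $b=3\ln K$ and $r=\lfloor\sqrt K/b\rfloor$. Choose independent uniformly random functions $h_1,\dots,h_r:[K]\to[K]$, and set

$$|s_i\rangle=\frac1{\sqrt K}\sum_{k\in[K]}|k,h_i(k)\rangle,\qquad P=\sum_{i=1}^r|s_i\rangle\langle s_i| .$$

For two independent states of this form, $K\langle s|s'\rangle$ is binomial with parameters $K$ and $1/K$. Its factorial moments are at most $1$, so

$$\mathbb E\langle s|s'\rangle^2\le2/K^2,\qquad\mathbb E\langle s|s'\rangle^4\le15/K^4. \tag{3}$$

Write the Gram matrix of the $s_i$ as $I+\Delta$. In the Frobenius norm, Eq. (3) gives $\mathbb E\|\Delta\|_F^2\le2r^2/K^2$ and $\mathbb E\|\Delta\|_F^4\le15r^4/K^4$. Call $h$ *good* if $b\|\Delta\|_F\le1$. By Markov's inequality, $h$ is bad with probability at most $15(br)^4/K^4\le15/K^2$.

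Take $\beta=2b$, with $H=-P$ for good $h$ and $H=0$ otherwise. Every instance is stoquastic and has $\|H\|\le2$. We compare $|A\rangle$ with the vector $|T\rangle:=r^{-1/2}\sum_i|s_i\rangle|s_i\rangle$, whose matrix is $P/\sqrt r$.

For good $h$, the matrix $P$ has rank $r$, and its non-zero eigenvalues are those of $I+\Delta$. Let $P_0$ project onto its range. Using $|e^x-1|\le2|x|$ for $|x|\le1$, we get $\|e^{b(P-I)}-P_0\|_F\le2b\|\Delta\|_F+K^{-2}$. After normalization,

$$\Big\|A-\frac{P_0}{\sqrt r}\Big\|_F\le\frac{4b\|\Delta\|_F+2K^{-2}}{\sqrt r},\qquad\|P-P_0\|_F=\|\Delta\|_F. \tag{4}$$

For bad $h$, the distance between $|A\rangle$ and $|T\rangle$ is at most $2\sqrt r$. Combining the two cases,

$$\zeta:=\big(\mathbb E\,\big\||A\rangle-|T\rangle\big\|^2\big)^{1/2}=O(b\sqrt r/K). \tag{5}$$

**The nearly conserved quantity.** We view the state of an algorithm as a vector-valued function of $h$, with inner product $\langle\chi,\phi\rangle=\mathbb E_h\langle\chi(h)|\phi(h)\rangle$.

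Let $E_{ik}$ average over the single variable $h_i(k)$. These are commuting orthogonal projectors. Define

$$n_i=\sum_k(I-E_{ik}),\qquad E_i=\prod_kE_{ik},\qquad\bar E_i=I-E_i,\qquad\nu=\sum_i\lceil n_i/2\rceil .$$

Thus $E_i$ projects onto $n_i=0$, and $\sum_i\bar E_i\preceq\nu$. Let $\Lambda_m$ project onto $\nu\le m$, with $\Lambda_{-1}=0$. All these operators commute with operations that do not depend on $h$.

Let $S_i$, $T$ and $J$ append registers holding $|s_i\rangle$, $|T\rangle$ and $|A\rangle$, respectively. Then $S_i$ and $J$ are isometries, and $T=r^{-1/2}\sum_iS_i^2$. The next proposition says that $T$ raises $\nu$ by exactly one, up to a small error.

**Proposition 3.** *For every $m\ge0$,*

$$\|\Lambda_mT-T\Lambda_{m-1}\|\le\frac{2\sqrt r}K+\frac{6(m+1)^{3/2}}{\sqrt{rK}} .$$

*Proof.* Write $S_i=K^{-1/2}\sum_k|k\rangle\otimes C_{ik}$, where the isometry $C_{ik}$ appends $|h_i(k)\rangle$. It commutes with every single-variable average other than $E_{ik}$. So $S_i$ changes $n_i$ by at most one and preserves $n_j$ for $j\ne i$.

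It follows that $T$ changes $\nu$ by at most one, and hence

$$\Lambda_mT-T\Lambda_{m-1}=\Lambda_mT(\Lambda_{m+1}-\Lambda_{m-1}). \tag{6}$$

Any part of $T$ that raises $\nu$ by exactly one contributes nothing to the right-hand side.

Define $R_i=K^{-1/2}\sum_k|k\rangle\otimes(I-E_{ik})C_{ik}E_{ik}$. This is a contraction that raises $n_i$ by exactly one. We have

$$C_{ik}-(I-E_{ik})C_{ik}E_{ik}=E_{ik}C_{ik}E_{ik}+C_{ik}(I-E_{ik}),$$

and $\|E_{ik}C_{ik}E_{ik}\|=K^{-1/2}$. Terms with different $k$ have orthogonal ranges. So, on the subspace $n_i\le d$, the operator $S_i-R_i$ has norm at most $(1+\sqrt d)/\sqrt K$.

Now $S_i^2-R_i^2=S_i(S_i-R_i)+(S_i-R_i)R_i$, and $n_i\le2m+2$ on the range of $\Lambda_{m+1}$. Hence

$$\|(S_i^2-R_i^2)\Lambda_{m+1}\|\le\frac{2(1+\sqrt{2m+3})}{\sqrt K}\le6\sqrt{\frac{m+1}K}. \tag{7}$$

Decompose

$$S_i^2=E_iS_i^2+\bar E_iS_i^2E_i+\bar E_iR_i^2\bar E_i+\bar E_i(S_i^2-R_i^2)\bar E_i .$$

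The second term takes $n_i$ from $0$ to $1$ or $2$. The third raises $n_i$ by exactly $2$. Both raise $\nu$ by exactly one, so both drop out of Eq. (6).

For the first term, bound the operator norm by the Frobenius norm and use Eq. (3):

$$\|E_iS_i^2\|^2=\big\|\mathbb E\,(|s\rangle\langle s|)^{\otimes2}\big\|\le\big(\mathbb E\langle s|s'\rangle^4\big)^{1/2}\le4/K^2 .$$

Summing over $i$ and dividing by $\sqrt r$ gives a contribution of at most $2\sqrt r/K$.

For the last term, take unit vectors $\chi,\phi$ in the range of $\Lambda_{m+1}$. By Eq. (7), Cauchy–Schwarz and $\sum_i\bar E_i\preceq\nu$,

$$\sum_i\big|\langle\bar E_i\chi,(S_i^2-R_i^2)\bar E_i\phi\rangle\big|\le6\sqrt{\frac{m+1}K}\sum_i\|\bar E_i\chi\|\,\|\bar E_i\phi\|\le\frac{6(m+1)^{3/2}}{\sqrt K}.$$

Dividing by $\sqrt r$ completes the proof. ∎

**Corollary 1.** *There is $\xi=O(c^{3/2}N^{-3/8}\sqrt{\log N})$ such that, if $0\le m\le c$ and $\|\chi(h)\|,\|\phi(h)\|\le1$ for every $h$, then*

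$$\big|\langle\chi,\Lambda_mJ\phi\rangle-\langle J^\dagger\chi,\Lambda_{m-1}\phi\rangle\big|\le\xi. \tag{8}$$

*Proof.* The pointwise bounds give $\|(J-T)\phi\|\le\zeta$ and $\|(J-T)^\dagger\chi\|\le\zeta$. Replace $J$ by $T$ in both terms and apply Proposition 3 and Eq. (5). By the choice of $r$, both $b\sqrt r/K$ and $1/\sqrt{rK}$ are $O(\sqrt b\,K^{-3/4})$. ∎

*Proof of Theorem 4.* Purify the algorithm, so that its state $\Psi(h)$ is a unit vector for every $h$. We track $\omega=\|\Lambda_c\Psi\|^2$. Note that $(c+1)\xi=o(1)$, since $c\le N^{1/9}$. Taking $\chi=J\phi$ in Eq. (8) gives

$$\big|\,\|\Lambda_mJ\phi\|^2-\|\Lambda_{m-1}\phi\|^2\big|\le\xi. \tag{9}$$

*Initial state.* We have $\Psi=J^c\phi$ with $\phi$ independent of $h$, so $\Lambda_0\phi=\phi$. Applying Eq. (9) $c$ times gives $\omega\ge1-c\xi$.

*One query.* Unitaries independent of $h$ preserve $\omega$. A query maps $\Psi=\chi+J\phi$ to $\chi-J\phi$, where $J\phi$ is the component with control bit $1$ and query register in the state $|A\rangle$. Then $\phi$ has control bit $1$ and $J^\dagger\chi$ has control bit $0$, so $\langle J^\dagger\chi,\Lambda_{c-1}\phi\rangle=0$. By Eq. (8), $\omega$ changes by at most $4|\langle\chi,\Lambda_cJ\phi\rangle|\le4\xi$.

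It now suffices to show that $\omega\le2/3$ at the end, since this forces $\Omega(1/\xi)$ queries.

*Task (a).* The final state is $J^{c+1}\phi+\chi$, with $\|\phi(h)\|\le1$ for all $h$ and $\|\chi\|^2\le1/2$. Applying Eq. (9) $c+1$ times gives $\|\Lambda_cJ^{c+1}\phi\|^2\le(c+1)\xi$. Hence $\omega\le1/2+o(1)$.

*Task (b).* Let $X_i$ project onto the event that some output string lies in the support of $s_i$. Let $G$ project onto the event $\sum_iX_i\ge16c$.

A fixed string lies in the support of $s_i$ with probability $1/K$, so $\|X_iE_i\|^2\le16c/K$. Splitting $\phi=\Lambda_c\Psi$ as $\bar E_i\phi+E_i\phi$ gives

$$\sqrt{16c}\,\|G\phi\|\le\Big(\sum_i\|X_i\phi\|^2\Big)^{1/2}\le\sqrt c+\sqrt{16cr/K}.$$

Therefore $\|G\Lambda_c\Psi\|\le1/4+o(1)$.

On the other hand, a sample from the diagonal of $P/r$ is a uniform point in the support of a uniformly chosen $s_i$. In $16c$ such samples, the indices are distinct with probability $1-O(c^2/r)$. For good $h$, Eq. (4) gives

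$$\|\rho-P/r\|_1\le2\|A-P_0/\sqrt r\|_F+\|\Delta\|_F/\sqrt r=O(r^{-1/2}).$$

Since $c=o(\sqrt r)$, ideal samples from $\rho$ satisfy $G$ with probability $1-o(1)$. A correct algorithm therefore has $\|G\Psi\|^2\ge3/4-o(1)$. It follows that

$$\|(I-\Lambda_c)\Psi\|\ge\tfrac{\sqrt3}2-\tfrac14-o(1)>0.6,$$

and so $\omega<2/3$. ∎

## D Lower bounds with classical memory

*Proof of Theorem 5.* Use a single random state $|s\rangle$ from App. C, with $H=-|s\rangle\langle s|$ and $\beta=3\ln N$. By Eq. (4) with $r=1$, the state $|A\rangle$ is within $2/N$ of $|s\rangle|s\rangle$.

We may assume the advice is deterministic, by choosing the best string for each instance. Some string is then shared by a set $\mathcal Z$ of instances of probability at least $2^{-M}$. Fix this string.

A binomial variable with parameters $K$ and $1/K$ is at least $j$ with probability at most $1/j!$. For $s,s'$ drawn independently from $\mathcal Z$, we therefore have

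$$\Pr\big[K\langle s|s'\rangle\ge j\big]\le4^M/j!\le2^{2M+1-j}.$$

Consequently, for $d=1,2$,

$$\gamma_d^2:=\big\|\mathbb E_{\mathcal Z}(|s\rangle\langle s|)^{\otimes d}\big\|\le\big(\mathbb E_{\mathcal Z}\langle s|s'\rangle^{2d}\big)^{1/2}=O\big((M/K)^d\big).$$

Consider an algorithm making $q$ controlled reflections about $|s\rangle^{\otimes d}$. Compare it with the run in which every query is replaced by the identity. The states of that run do not depend on $s$, so their projections onto $|s\rangle^{\otimes d}$ have root-mean-square norm at most $\gamma_d$. By the triangle inequality, the two final states are within $2q\gamma_d$ in root mean square. The real output thus passes the projection onto $|s\rangle^{\otimes d}$ with average probability at most $(2q+1)^2\gamma_d^2$.

We may assume $q\le\sqrt N$, so errors of $O(1/N)$ per call are negligible. With the reflection oracle only, the case $d=2$ gives $q+1=\Omega(K/M)$. With both oracles, each call is simulated by $O(1)$ reflections about $|s\rangle$, and a successful output contains a copy of $|s\rangle$. The case $d=1$ then gives $q+1=\Omega(\sqrt{K/M})$. Since $K=\sqrt N$, both claims follow. ∎
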